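# Optimal Bounds for Distinct Elements in the Coordinator Model with Small Error and Shared Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $k$ sites holds a subset of $[n]$, and a coordinator must approximate the size of the union within a factor $1+\epsilon$. Woodruff and Zhang showed that this takes $\Theta(k\min\{n,\epsilon^{-2}\}+k\log n)$ bits of communication when the failure probability is constant and all coins are private. We remove both restrictions. For $n\ge16$, $k\ge2$, $\epsilon\le1/2$, failure probability $\delta\le1/3$, and $r$ shared random bits, the communication complexity is
$$\Theta\big(k\min\{n,\epsilon^{-2}\log(1/\delta)\}+k\max\{0,\log n-r\}+k\log\log\log n+\log\log n\big).$$
The lower bound holds for expected communication and any number of rounds. Its main term raises the earlier bound by a factor of up to $\log(1/\delta)$. It comes from a data processing inequality for interactive protocols that gains a factor of $k$.

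## 1 Introduction

The number $F_0$ of distinct elements is a basic statistic in query optimization and network monitoring. In these applications the data is often spread over many machines, and communication is the scarce resource. We call $\tilde F_0$ a $(1+\epsilon)$-approximation if $F_0\le\tilde F_0\le(1+\epsilon)F_0$.

The streaming version of the problem goes back to Flajolet and Martin [10]. Kane, Nelson and Woodruff [13] achieved space $O(\epsilon^{-2}+\log n)$ with constant failure probability. For failure probability $\delta$, Błasiok [3] achieved $O(\epsilon^{-2}\log(1/\delta)+\log n)$. The first term matches the one-way communication lower bound of Jayram and Woodruff [12].

We study the coordinator form of the message-passing model. Sites $P_1,\dots,P_k$ hold sets $S_1,\dots,S_k\subseteq[n]$, each site has a private link to a coordinator, and $F_0=|\bigcup_iS_i|$. Woodruff and Zhang [22] proved the lower bound $\Omega(k\min\{n,\epsilon^{-2}\}+k\log n)$ for private coins, which is tight for constant $\delta$. To our knowledge it is still the best worst-case bound for $k$ sites. Later work has given cheaper protocols for inputs with few collisions [8]. For other moments, there are near-optimal distributed protocols [21] and high-probability streaming lower bounds [19].

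Two questions remain. The first is the price of high confidence. Passing the state of Błasiok's algorithm from site to site costs $O(k\epsilon^{-2}\log(1/\delta)+k\log n)$ bits. For two parties and large $n$, an interactive lower bound of $\Omega(\epsilon^{-2}\log(1/\delta))$ follows from an inequality of Hadar, Liu, Polyanskiy and Shayevitz [11]. Together with [22], this leaves a gap as large as $\min\{k,\log(1/\delta)\}$. The second question is what shared randomness saves. The $k\log n$ term in [22] comes from equality testing, which is easy with public coins.

**Our Results:** We answer both questions up to an absolute constant factor. Write $z_+=\max\{z,0\}$.

**Theorem 1.1.** *Let $n\ge16$, $k\ge2$, $0<\epsilon\le1/2$, $0<\delta\le1/3$ and $r\in\{0,1,2,\dots\}\cup\{\infty\}$. In the coordinator model with $r$ shared random bits and unlimited private coins, the communication needed to output a $(1+\epsilon)$-approximation to $F_0$ with probability at least $1-\delta$ is*
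$$\Theta\Big(k\cdot\min\Big\{n,\frac{\log(1/\delta)}{\epsilon^2}\Big\}+k(\log n-r)_++k\log\log\log n+\log\log n\Big).$$
*The lower bound holds for expected cost, and the upper bound for worst-case cost.*

For $r=0$ the complexity is $\Theta(k\min\{n,\epsilon^{-2}\log(1/\delta)\}+k\log n)$, and $\delta=1/3$ gives the bound of [22]. As an example, for $\epsilon=n^{-1/4}$ and $\delta=1/n$ the bound of [22] is $\Omega(k\sqrt n)$, while ours is $\Omega(k\sqrt n\log n)$. For $r\ge\log n$, the term $k\log n$ is replaced by $k\log\log\log n+\log\log n$. Our protocol uses hash tables obtained by the probabilistic method, and we make no claim about its running time.

**Technique for the $\Omega(k\epsilon^{-2}\log(1/\delta))$ Bound:** The proof in [22] shows that a correct protocol solves most of $k$ two-player subproblems with constant probability. That conclusion does not yield a larger bound as $\delta$ decreases. We instead bound the Kullback–Leibler divergence between the outputs under two input distributions. Correctness forces this divergence to be $\Omega(\log(1/\delta))$.

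As in [22], the sites are independent given a vector $Y$, and each site has a hidden $\Theta(1/k)$ fraction of special coordinates. On these coordinates we give the site correlation either $0$ or $\rho\approx\epsilon$ with $Y$. We prove that $C$ bits of communication produce divergence only $O(\rho^2C/k)$.

The two-party bound $O(\rho^2C)$, with every coordinate special, is due to [11] and builds on Liu, Cuff and Verdú [16]. We follow [11] in bounding divergence by a drop in mutual information. We also use the mixture-of-products device of [1] and the two-sided conditioning familiar from [2]. A different distributed data processing inequality appears in [4]. The new step is Lemma 4.1. It charges the progress made on a special coordinate to the information that would be revealed if the coordinate were ordinary. Ordinary coordinates are $\Theta(k)$ times more common, which gives the factor $1/k$.

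**Technique for the Remaining Bounds:** The other lower bounds apply the idea of [22] of cutting off one cheap link, to equality and to greater-than. For the upper bound, each site builds a sketch consisting of a scale and a short vector of offsets. Sending every scale would cost $k\log\log n$ bits. The coordinator instead finds the largest scale by a tournament, guesses the others from short residues, and tests the guesses. To avoid paying $\log k$ per site for a union bound, it checks a guess in full only when that guess would change the merged sketch.

## 2 Preliminaries

**The computational model.** In each exchange the coordinator chooses a site and sends it a nonempty message, and the site replies. A site sees only its input, its private coins, the shared coins, and its own link. Messages are self-delimiting. The coordinator has no input and produces the output.

The *expected cost* is the maximum over inputs of the expected number of bits sent. The *worst-case cost* is the maximum over inputs and coins. A protocol is *correct* if on every input it outputs a $(1+\epsilon)$-approximation with probability at least $1-\delta$. Parameters always lie in the ranges of Theorem 1.1.

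**Lemma 2.1.** *A correct protocol has expected cost $C\ge k/3$.*

*Proof.* If all sets are empty, the output is $0$ with probability at least $2/3$. If we change $S_i$ to $\{1\}$, this probability is at most $1/3$. With the same coins, the two runs agree unless $P_i$ is contacted. So on the empty input each site is contacted with probability at least $1/3$. ∎

For the lower bounds we add a flag bit before every exchange and a final stop bit on every link. The cost becomes at most $2C+k\le5C$. From now on $C$ is the expected cost of a protocol in this form.

Let $\Pi$ be the full transcript and $\Pi_i$ the transcript of link $i$. For fixed shared coins, the possible values of $\Pi_i$ are prefix-free, and link $i$ carries an ordinary two-party protocol between $P_i$ and everyone else. In particular it has the *rectangle property*: $\Pr[\Pi_i=\pi]$ is a function of $S_i$ times a function of the other inputs. This remains true if we intersect with an event about the output.

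**Communication complexity.** We use the following two-party results for $J$-bit integers.

**Fact 2.2.** *Let $J\ge2$ and $0<\eta\le1/3$.*

1. *Equality has a private-coin protocol with $O(\log(J/\eta))$ bits that always accepts equal inputs and accepts unequal inputs with probability at most $\eta$* [15].
2. *Greater-than has a private-coin protocol with $O(\log(J/\eta))$ bits and error $\eta$* [18, 9, 17].
3. *For any constant error below $1/2$, greater-than requires $\Omega(\log J)$ bits, even with public coins* [20, 5].

**Conventions.** We write $\log$ for $\log_2$. Entropy $H$, mutual information $I$ and divergence $D$ are measured in nats.

## 3 Lower Bounds for Constant $\epsilon$

This section uses only that a correct output is a $3/2$-approximation.

### 3.1 The Equality Problem

The counting and volume arguments below are standard for two-party equality. The choice of a cheap link follows [22, Theorem 3.2].

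**Theorem 3.1.** *A correct protocol has $C=\Omega\big(k\min\{n,\log(1/\delta)\}+k(\log n-r)_+\big)$.*

*Proof.* By Lemma 2.1 we may assume that $n$ exceeds a large constant. Let $\ell=\lfloor n/4\rfloor$. By Hoeffding's inequality, two random $\ell$-subsets of $[n]$ share at least $\ell/2$ elements with probability at most $e^{-\ell/8}$. So there is a family of $2^{\Omega(n)}$ sets of size $\ell$ whose pairwise unions have more than $3\ell/2$ elements.

Give all sites the same uniformly random member $A$ of this family. Some site $i$ has $\mathbf E|\Pi_i|\le C/k$. At least half of the sets $A$ then satisfy $\mathbf E[|\Pi_i|\mid A]\le2C/k$. Keep only these sets, and let $N=2^{\Omega(n)}$ be their number.

Put $b=\lceil20C/k\rceil$. Give $A$ to $P_i$ and $B$ to all other sites. Say that the run *accepts* if $|\Pi_i|\le b$ and the output is at most $3\ell/2$. The acceptance probabilities satisfy
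$$p(A,A)\ge\tfrac23-\tfrac1{10},\qquad p(A,B)\le\delta\quad(A\ne B).$$

With all coins fixed, the accepted pairs form at most $2^b$ disjoint rectangles. If $Z$ diagonal pairs are accepted, then by Cauchy–Schwarz at least $Z^2/2^b$ pairs are accepted. Taking expectations gives $N+\delta N^2\ge(N/2)^2/2^b$. Hence
$$b\ge\min\{\log N,\log(1/\delta)\}-3.$$

Now suppose $r<\infty$. Summing the rectangle property over shared strings and transcripts shows that the matrix $p$ has rank $d\le2^{r+b}$. Its rows have $\ell_\infty$ norm at most $1$ and pairwise $\ell_\infty$ distance more than $1/5$. Within the row space, the balls of radius $1/10$ around the rows are disjoint and lie in a ball of radius $11/10$. So $N\le11^d$, which gives $b\ge\log n-r-O(1)$.

Lemma 2.1 absorbs the additive constants in both bounds. ∎

### 3.2 The Maximum Problem

The first reduction below adapts [22, Theorem 3.4] to expected cost.

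**Theorem 3.2.** *A correct protocol has $C=\Omega(k\log\log\log n+\log\log n)$, even when $r=\infty$.*

*Proof.* Let $h=\lfloor\log n\rfloor$, and encode a value $a\in\{0,\dots,h\}$ by the set $[2^a]$. A correct output determines the largest value held by any site.

Let $\nu$ be any distribution on pairs of values $(a,b)$. Alice holds $a$, Bob holds $b$, and they must decide whether $a>b$. If $a>b$ always, no communication is needed. Otherwise let $\nu_0$ be $\nu$ conditioned on $a\le b$. Consider the input where $P_k$ holds $b$ drawn from $\nu_0$, and the other sites hold independent samples from $\nu_0(\cdot\mid b)$. Some $i<k$ has $\mathbf E|\Pi_i|\le C/(k-1)$ on this input.

Alice plays $P_i$ with value $a$. Bob plays everyone else and samples their values as above. If $\nu_0(\cdot\mid b)$ is undefined, he gives them all the value $b$. If link $i$ would exceed $10C/(k-1)$ bits, they stop and answer "$a>b$". Otherwise Bob announces whether the computed maximum exceeds $b$.

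Stopping causes an error only when $a\le b$, and conditioned on $a\le b$ it has probability at most $1/10$. So the error under $\nu$ is at most $1/3+1/10$. Since $\nu$ was arbitrary, Yao's minimax principle [15] gives a public-coin protocol for greater-than with this error and $O(C/k+1)$ bits. Fact 2.2(3) and Lemma 2.1 give $C=\Omega(k\log\log h)$.

For the second term, give $P_1$ a uniform value and leave the other sets empty. With probability at least $1/2$, the output is correct and $|\Pi_1|\le10C$. Fix coins for which this holds for at least half of the values. These values have distinct transcripts, so $2^{10C}\ge(h+1)/2$. ∎

## 4 An $\Omega(k\cdot\min\{n,\epsilon^{-2}\log(1/\delta)\})$ Lower Bound

We study the problem of detecting a correlation planted on a few hidden coordinates. We treat one coordinate, then two players, then $k$ sites, and finally reduce to $F_0$.

Fix $\theta=1/(4k)\le1/8$ and let $0\le\rho\le1/2$. Sets are written as $\pm1$ vectors, where $+1$ means that the element is present.

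### 4.1 The Single-Coordinate Problem

We define a distribution $\mu_\rho$ on $(X,Y)\in\{\pm1\}^2$ by first drawing a *type* $T$.

- With probability $\theta$, $T=*$ and $\Pr[X=x,Y=y]=(1+\rho xy)/4$.
- With probability $(1-\theta)/4$, $T=1$, $Y=+1$, and $X$ is uniform.
- With probability $3(1-\theta)/4$, $T=2$, $X=-1$, and $\Pr[Y=+1]=1/3$.

Then $Y$ is uniform, and the laws of $(X,T)$ and of $(Y,T)$ do not depend on $\rho$. When $\rho=0$, $X$ and $Y$ are independent given $T$. We write $I_*,I_1,I_2$ for mutual information given the indicated type.

Call a channel from $(X,Y)$ to a finitely valued variable $U$ *rectangular* if $\Pr[U=u\mid x,y]=f_u(x)g_u(y)$ for nonnegative functions $f_u,g_u$.

**Lemma 4.1.** *For every rectangular channel, used unchanged for all three types,*
$$I_*(X;Y)-I_*(X;Y\mid U)\le\rho^2\big(8I_1(X;U)+14I_2(Y;U)\big).$$

*Proof.* Write $f_u(x)g_u(y)=w_u(1+\alpha_ux)(1+\beta_uy)$ with $w_u\ge0$ and $\alpha_u,\beta_u\in[-1,1]$. We omit the index $u$ in sums. These probabilities sum to $1$ for each $(x,y)$, so
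$$\sum w=1,\qquad\sum w\alpha\beta=0.\tag{4.1}$$

Under type $*$ we have
$$p(u\mid x)=w(1+\alpha x)(1+\rho\beta x),\quad p(u\mid y)=w(1+\beta y)(1+\rho\alpha y),\quad p(u)=w(1+\rho\alpha\beta).$$
Therefore
$$I_*(X;Y)-I_*(X;Y\mid U)=\mathbf E\ln\frac{p(U\mid X)\,p(U\mid Y)}{p(U)\,p(U\mid X,Y)}=\mathbf E\ln\frac{(1+\rho\beta_UX)(1+\rho\alpha_UY)}{1+\rho\alpha_U\beta_U}.$$
The expected logarithm of the last denominator is the divergence of the law of $U$ from $w$, so it is nonnegative. By (4.1),
$$\mathbf E[\beta_UX]=\sum w\beta(\alpha+\rho\beta)=\rho\sum w\beta^2,$$
and likewise $\mathbf E[\alpha_UY]=\rho\sum w\alpha^2$. Using $\ln(1+z)\le z$, we get
$$I_*(X;Y)-I_*(X;Y\mid U)\le\rho^2\sum w(\alpha^2+\beta^2).\tag{4.2}$$

We turn to the other types. By Pinsker's inequality, two laws on $\{\pm1\}$ whose means differ by $\Delta$ have divergence at least $\Delta^2/2$. Under type 1, the outcome $u$ has probability $w(1+\beta)$ and shifts the mean of $X$ by $\alpha$. Under type 2, it has probability $w(1-\alpha)(1-\beta/3)$ and shifts the mean of $Y$ by $(8\beta/9)/(1-\beta/3)$. Since $1-\beta/3\le4/3$,
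$$I_1(X;U)\ge\tfrac12\sum w(1+\beta)\alpha^2,\qquad I_2(Y;U)\ge\tfrac8{27}\sum w(1-\alpha)\beta^2.\tag{4.3}$$

Both summands vanish at $(\alpha,\beta)=(1,-1)$, so we cannot compare (4.2) and (4.3) term by term. We repair this by adding a multiple of $\alpha\beta$, which averages to zero. For $\alpha,\beta\in[-1,1]$,
$$(1+\beta)\alpha^2+(1-\alpha)\beta^2-\tfrac12\alpha\beta=\alpha^2+\beta^2+\alpha\beta\big(\alpha-\beta-\tfrac12\big)\ge\tfrac14(\alpha^2+\beta^2).\tag{4.4}$$
Indeed, if $\alpha\beta\ge0$ then $\alpha-\beta-\frac12\ge-\frac32$, and if $\alpha\beta<0$ then $\alpha-\beta-\frac12\le\frac32$. In both cases the product is at least $-\frac32|\alpha\beta|\ge-\frac34(\alpha^2+\beta^2)$.

Average (4.4) with weights $w$, and apply (4.1) and (4.3). This gives
$$\sum w(\alpha^2+\beta^2)\le8I_1(X;U)+\tfrac{27}2I_2(Y;U).$$
The lemma now follows from (4.2). ∎

### 4.2 The Two-Player Problem

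Let $(X,Y,T)$ now consist of $n$ independent coordinates. For a function $f$ of $X$ and $\sigma\in\{0,\rho\}$, write $f^\sigma(y)=\mathbf E_{\mu_\sigma^n}[f(X)\mid Y=y]$.

**Lemma 4.2.** *Let $(X,Y)\sim\mu_\rho^n$, and let $M$ be the output of a rectangular channel $\Pr[M=m\mid x,y]=f_m(x)g_m(y)$. Then*
$$\mathbf E\ln\frac{f_M^\rho(Y)}{f_M^0(Y)}\le60\,\theta\rho^2H(M).$$

*Proof.* Let $P$ be the law of $(X,Y,T,M)$. Let $Q$ be its law when the same channel is applied to $\mu_0^n$. Information quantities refer to $P$. The left side equals $D(P_{MY}\|Q_{MY})$, which is at most $\Delta:=D(P_{MYT}\|Q_{MYT})$.

Given $T$, the law of $(X,Y)$ under $Q$ is the product of its marginals under $P$. So $D(P\|Q)=I(X;Y\mid T)$. The chain rule also gives
$$D(P\|Q)=\Delta+\mathbf E\,D(P_{X\mid MYT}\|Q_{X\mid MYT}).$$
The channel is rectangular, so $Q_{X\mid MYT}$ does not depend on $Y$. The last term is therefore at least $I(X;Y\mid M,T)$, and
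$$\Delta\le I(X;Y\mid T)-I(X;Y\mid M,T).\tag{4.5}$$

Put $W_j=(X_{<j},Y_{>j},T_{-j})$ and $U_j=(M,W_j)$, where $T_{-j}$ lists all types except $T_j$. Independence gives $I(X;Y\mid T)=\theta\sum_jI_*(X_j;Y_j)$. The chain rule gives
$$I(X;Y\mid M,T)=\sum_jI(X_j;Y\mid M,T,X_{<j})\ge\sum_jI(X_j;Y_j\mid U_j,T_j)\ge\theta\sum_jI_*(X_j;Y_j\mid U_j).$$

The coordinates other than $j$ are independent of $(X_j,Y_j,T_j)$. Given $W_j$, the vectors $X_{>j}$ and $Y_{<j}$ are independent. Hence, for $\omega=(x_{<j},y_{>j},t_{-j})$,
$$\Pr[U_j=(m,\omega)\mid x_j,y_j,t_j]=\Pr[W_j=\omega]\cdot\mathbf E[f_m(x_{\le j},X_{>j})\mid\omega]\cdot\mathbf E[g_m(Y_{<j},y_{\ge j})\mid\omega].$$
This is a rectangular channel that does not depend on $t_j$. Lemma 4.1 and (4.5) now yield
$$\Delta\le\theta\rho^2\sum_j\big(8I_1(X_j;U_j)+14I_2(Y_j;U_j)\big).\tag{4.6}$$

Type 1 has probability at least $7/32$ and fixes $Y_j$. Thus
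$$\tfrac7{32}I_1(X_j;U_j)\le I(X_j;U_j\mid Y_j,T_j)=I(X_j;M\mid X_{<j},Y_{\ge j},T)\le I(X_j;M\mid X_{<j},Y,T).$$
The last step holds because $X_j$ is independent of $Y_{<j}$ given $(X_{<j},Y_{\ge j},T)$. The right sides sum to $I(X;M\mid Y,T)\le H(M)$.

In the same way, $\frac{21}{32}I_2(Y_j;U_j)\le I(Y_j;M\mid X,Y_{>j},T)$, and these terms also sum to at most $H(M)$. Since $8\cdot\frac{32}7+14\cdot\frac{32}{21}<60$, the lemma follows from (4.6). ∎

### 4.3 The $k$-Site Problem

We use the following input distribution.

$\psi_\rho$: Draw $Y$ uniformly from $\{\pm1\}^n$. Then draw the inputs $X^1,\dots,X^k$ of the sites independently from $\mu_\rho^n(\cdot\mid Y)$. No party is given $Y$.

**Theorem 4.3.** *Take any protocol of expected cost $C$, with any amount of shared randomness, and let $\mathcal O_\sigma$ be the law of its output under $\psi_\sigma$. For $0\le\rho\le1/2$,*
$$D(\mathcal O_\rho\|\mathcal O_0)\le15\rho^2C/k.$$

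*Proof.* First fix all coins. Let $f_{i,m}(x)\in\{0,1\}$ indicate that $P_i$, on input $x$, answers the coordinator's messages in $m$ with the replies recorded in $m$. For every transcript $\pi$ that occurs on some input,
$$\mathbf 1[\Pi=\pi]=\prod_if_{i,\pi_i}(X^i).$$
The sites are independent given $Y$, so $\Pr_{\psi_\sigma}[\Pi=\pi\mid Y=y]=\prod_if^\sigma_{i,\pi_i}(y)$. The output is a function of $\Pi$, and $Y$ has the same law under both distributions. Data processing applied to $(\Pi,Y)$ gives
$$D(\mathcal O_\rho\|\mathcal O_0)\le\sum_i\mathbf E_{\psi_\rho}\ln\frac{f^\rho_{i,\Pi_i}(Y)}{f^0_{i,\Pi_i}(Y)}.$$

Fix $i$. By the rectangle property, $\mathbf 1[\Pi_i=m]=f_{i,m}(X^i)\,h_m(X^{-i})$ for some function $h_m$ of the other inputs. So under $\psi_\rho$,
$$\Pr[\Pi_i=m\mid X^i=x,Y=y]=f_{i,m}(x)\cdot\mathbf E_{\psi_\rho}[h_m(X^{-i})\mid Y=y].$$
This channel is rectangular, and $(X^i,Y)\sim\mu_\rho^n$. By Lemma 4.2, the $i$-th summand is at most $60\theta\rho^2H(\Pi_i)$. The link transcripts are prefix-free, so $H(\Pi_i)\le\mathbf E|\Pi_i|$. Summing over $i$ gives the bound $(15\rho^2/k)\sum_i\mathbf E_{\psi_\rho}|\Pi_i|$.

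Finally, average over the coins, using joint convexity of divergence. ∎

### 4.4 A Lower Bound for $F_0$

**Theorem 4.4.** *A correct protocol has $C=\Omega(k\min\{n,\epsilon^{-2}\log(1/\delta)\})$, even when $r=\infty$.*

*Proof.* Put $L=\ln(1/\delta)$ and $\gamma=\max\{\epsilon,\sqrt{L/n}\}$, so that $L/\gamma^2=\min\{n,L/\epsilon^2\}$. If $\gamma>2^{-10}$, this quantity is $O(\min\{n,L\})$ and Theorem 3.1 applies. Otherwise set $\rho=512\gamma\le1/2$.

Under $\psi_\sigma$, for $0\le\sigma\le\rho$, each element is independently missing from the union with probability $q(\sigma)=(u^k+v^k)/2$, where
$$u=\mu_\sigma(X=-1\mid Y=-1)=1-\tfrac{\theta(1-\sigma)}2,\qquad v=\mu_\sigma(X=-1\mid Y=+1)=\tfrac{3(1-\theta)}4+\tfrac{\theta(1-\sigma)}2.$$
We have $u^{k-1}\ge1-k\theta/2=7/8$ and $v^{k-1}\le3/4$. Hence
$$q'(\sigma)=\tfrac{k\theta}4(u^{k-1}-v^{k-1})\ge\tfrac1{128}.$$
So if $\bar F$ is the mean of $F_0$ under $\psi_0$, its mean under $\psi_\rho$ is at most $\bar F-4\gamma n$.

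Let $\mathcal E$ be the event that the output is less than $\bar F-\gamma n$. A correct output lies in $[F_0,F_0+\gamma n]$. By Hoeffding's inequality, $F_0$ deviates from its mean by $\gamma n$ in a given direction with probability at most $e^{-2\gamma^2n}\le\delta^2$. With $\eta=4\delta/3\ge\delta+\delta^2$, we obtain
$$\mathcal O_0(\mathcal E)\le\eta,\qquad\mathcal O_\rho(\mathcal E)\ge1-\eta.$$
Since $\eta\le4/9$, data processing gives
$$D(\mathcal O_\rho\|\mathcal O_0)\ge(1-2\eta)\ln\frac{1-\eta}\eta\ge\frac19\ln\frac5{12\delta}=\Omega(L).$$
Theorem 4.3 now gives $C=\Omega(kL/\gamma^2)$. ∎

Theorems 3.1, 3.2 and 4.4 prove the lower bound in Theorem 1.1.

## 5 A Matching Upper Bound

Sending all sets costs $O(kn)$ bits, which suffices when $n\le\epsilon^{-2}\log(1/\delta)$. It remains to prove the following.

**Theorem 5.1.** *There is a correct protocol with $r$ shared bits and worst-case cost*
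$$O\big(k\epsilon^{-2}\log(1/\delta)+k(\log n-r)_++k\log\log\log n+\log\log n\big).$$

In this section $m=\lceil5000\,\epsilon^{-2}\ln(32/\delta)\rceil$, $K=\lceil\log n\rceil+3$ and $J=\lceil\log(K+1)\rceil=O(\log\log n)$.

### 5.1 The Sketch

The sketch combines known ideas: maxima of hashed levels [10], exponential ranks [6], offsets from a common base [13], and a cut-off set by the space budget [14].

A *table* is a map $g:[m]\times[n]\to\{0,\dots,K\}$. For $S\subseteq[n]$ and $c\in[m]$, let $G_c(S)=\max_{x\in S}g(c,x)$, with $G_c(\emptyset)=0$. The *scale* $\tau(S)$ is the least integer $t\ge0$ with
$$\sum_c(G_c(S)-t)_+\le m.$$
It is at most $K$ and is monotone in $S$. Let $z_t(S)$ be the fraction of $c$ with $G_c(S)\le t$.

**Definition 5.2.** For nonempty $S$, put $t_S=\lceil\log|S|\rceil+2<K$. A table is *good for $S$* if $\tau(S)\le t_S$ and $|z_t(S)-e^{-|S|2^{-t}}|\le\epsilon/100$ for all integers $0\le t<K$. Every table is good for $\emptyset$.

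**Lemma 5.3.** *Let $q=\lceil\log(64n/\delta^2)\rceil$. There is a list of $2^q$ tables such that, for every $S$, at least a $1-\delta/4$ fraction of them are good for $S$.*

*Proof.* Draw the entries of a table independently, with $\Pr[g(c,x)\le t]=e^{-2^{-t}}$ for $0\le t<K$. Fix $S\ne\emptyset$. The $G_c(S)$ are independent, and $\Pr[G_c(S)\le t]=e^{-|S|2^{-t}}$ for $0\le t<K$.

The Dvoretzky–Kiefer–Wolfowitz inequality [7] states that the empirical distribution function of $m$ independent samples is everywhere within $\lambda$ of the true one, except with probability $2e^{-2m\lambda^2}$. So the condition on $z_t$ fails with probability at most $\delta/16$.

Let $V_c=(G_c(S)-t_S)_+$. For $j\ge1$ we have $\Pr[V_c\ge j]\le|S|2^{-(t_S+j-1)}\le2^{-j-1}$. Hence
$$\mathbf E(4/3)^{V_c}\le1+\tfrac13\sum_{j\ge1}(4/3)^{j-1}2^{-j-1}=\tfrac54.$$
By Markov's inequality, $\Pr[\sum_cV_c>m]\le(15/16)^m\le\delta/16$. So a random table is bad for $S$ with probability at most $\delta/8$.

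Following Newman [17], draw $2^q$ tables independently. By Hoeffding's inequality, more than a $\delta/4$ fraction are bad for $S$ with probability at most $\exp(-2\cdot2^q\delta^2/64)\le e^{-2n}$. A union bound over the $2^n$ sets finishes the proof. ∎

**Lemma 5.4.** *Suppose the table is good for $S$. Given an integer $t^*$ with $0\le t^*\le\tau(S)$ and the numbers $(G_c(S)-t^*)_+$, one can compute a $(1+\epsilon)$-approximation to $|S|$.*

*Proof.* The data determine $z_t=z_t(S)$ for all $t\ge t^*$. Take the least $t\ge t^*$ with $z_t\ge1/2$, and output $2^t\ln(1/z_t)/(1-\epsilon/5)$. For $S=\emptyset$ this is $0$.

Otherwise $t^*\le t_S$ and $z_{t_S}\ge e^{-1/4}-\epsilon/100>1/2$. So $t\le t_S$, and $|S|2^{-t}>1/8$. Both $z_t$ and $e^{-|S|2^{-t}}$ are at least $2/5$, so their natural logarithms differ by at most $\epsilon/40$. Thus $2^t\ln(1/z_t)\in(1\pm\epsilon/5)|S|$, and the output lies in $[|S|,(1+\epsilon)|S|]$. ∎

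### 5.2 The Protocol

1. **Choosing a table.** The parties pick a uniform table from the list of Lemma 5.3. They take $\min\{r,q\}$ bits of its index from the shared coins. The coordinator draws the remaining bits and sends them to every site. Site $P_i$ computes $\tau_i=\tau(S_i)$ and the vector $v_i=((G_c(S_i)-\tau_i)_+)_{c\in[m]}$.

2. **Finding the largest scale.** The sites play a balanced knockout tournament on the values $\tau_i$, as in [9], with messages relayed by the coordinator. Matches in round $h\ge1$ use Fact 2.2(2) with error $\delta2^{-h}/4$. The winner sends its scale $t^*$ in full.

3. **Guessing the other scales.** Each site sends $v_i$ in unary, together with $\tau_i\bmod m$. The coordinator computes the unique integer $t_i\in(t^*-m,t^*]$ congruent to $\tau_i$ modulo $m$. It discards the site if $t_i<0$. Otherwise it tests whether $t_i=\tau_i$, using Fact 2.2(1) with error $\delta/(4mJ)$, and discards the site if the test rejects.

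4. **Merging.** The coordinator sets $u=0\in\mathbb Z^m$ and goes through the remaining sites. For each it forms $v_i'=(v_i-(t^*-t_i))_+$, coordinatewise, and proceeds as follows.
   - If $v_i'\le u$ in every coordinate, it skips the site.
   - Otherwise, if $k>mJ$, it *audits* the site: it asks for $\tau_i$ in full and skips the site if $\tau_i\ne t_i$.
   - If the site was not skipped, it replaces $u$ by the coordinatewise maximum of $u$ and $v_i'$.

   It aborts if the number of audits would exceed $m^2+k/(mJ)$.

5. **Output.** The coordinator applies Lemma 5.4 to $t^*$ and $u$.

*Proof of Theorem 5.1.* Let $S=\bigcup_iS_i$. Call a site *near* if $t_i=\tau_i$, and *far* otherwise. Each of the following events fails with probability at most $\delta/4$.

- The table is good for $S$. This is Lemma 5.3.
- $t^*=\max_i\tau_i$. It suffices that the matches on the path from one fixed maximizer to the root are decided correctly, and their errors sum to at most $\delta/4$.
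- Fewer than $k/(mJ)$ far sites survive Step 3. Their expected number is at most $k\delta/(4mJ)$, so Markov's inequality applies.

Assume that all three hold. A far site has $\tau_i\le t^*-m$, so $G_c(S_i)\le\tau_i+m\le t^*$ for every $c$. A near site always survives Step 3 and has $v_i'=((G_c(S_i)-t^*)_+)_c$. So the coordinatewise maximum of $v_i'$ over the near sites is $((G_c(S)-t^*)_+)_c$.

No far site changes $u$. If $k\le mJ$, none survives Step 3, and if $k>mJ$, the audit catches it. Each audit of a near site increases $\sum_cu_c$, which never exceeds $m^2$. So the protocol does not abort, and it ends with $u=((G_c(S)-t^*)_+)_c$. By monotonicity $t^*\le\tau(S)$, and Lemma 5.4 shows that the output is correct.

We now bound the worst-case cost. Step 1 costs $O(k(\log n-r)_++k\log(1/\delta))$. Round $h$ of the tournament has $O(k2^{-h})$ matches, each costing $O(\log(J/\delta)+h)$. So Step 2 costs $O(k\log(J/\delta)+J)$. The entries of $v_i$ sum to at most $m$, so Step 3 costs $O(m+\log J)$ per site. Step 4 communicates only when $k>mJ$, and then costs $O(m^2J+k)=O(km)$. The total is
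$$O\big(km+k(\log n-r)_++k\log J+J\big).$$
This proves Theorem 5.1 and completes the proof of Theorem 1.1. ∎
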